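# A SHORT PROOF THAT COMPLETE EXPECTED IMPROVEMENT CONVERGES TO THE OPTIMAL BUDGET ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ryzhov showed that a tuning-free version of complete expected improvement learns the rate-optimal static allocation in Gaussian ranking and selection. We give a short, self-contained proof of their result under the same assumptions. We divide the vector of sample counts by a weighted Euclidean norm and take the upper limit of each coordinate. One chain of inequalities then shows that these upper limits are limits and that they satisfy the optimality conditions. The only probabilistic tool is the strong law of large numbers.

*Keywords:* Optimal learning; ranking and selection; expected improvement; optimal budget allocation

2020 Mathematics Subject Classification: Primary 93E35; Secondary 62F07

## 1. Introduction

Ranking and selection (R&S) is the problem of finding the largest of $M\ge 2$ unknown, distinct values $\mu^{(1)},\dots,\mu^{(M)}$ from noisy measurements. Each measurement of alternative $j$ returns an independent draw from $\mathcal N(\mu^{(j)},(\lambda^{(j)})^2)$. When the budget runs out, the alternative with the largest sample mean is reported, in the hope that it is $j^*=\arg\max_j\mu^{(j)}$. The problem goes back to Bechhofer [3], and the main question is how the budget should be divided.

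Glynn and Juneja [7] answered this question for allocations fixed in advance. The probability of error decays fastest when the proportions $\alpha_*^{(j)}>0$, which sum to 1, satisfy two conditions.

- Balance between $j^*$ and the other alternatives:
$$\left(\frac{\alpha_*^{(j^*)}}{\lambda^{(j^*)}}\right)^2=\sum_{j\ne j^*}\left(\frac{\alpha_*^{(j)}}{\lambda^{(j)}}\right)^2. \tag{1.1}$$

- Balance between any two alternatives $i,j\neq j^*$:
$$\frac{(\mu^{(i)}-\mu^{(j^*)})^2}{(\lambda^{(i)})^2/\alpha_*^{(i)}+(\lambda^{(j^*)})^2/\alpha_*^{(j^*)}}=\frac{(\mu^{(j)}-\mu^{(j^*)})^2}{(\lambda^{(j)})^2/\alpha_*^{(j)}+(\lambda^{(j^*)})^2/\alpha_*^{(j^*)}}. \tag{1.2}$$

These conditions involve the unknown values, so their solution has to be learned. The expected improvement (EI) method of Jones *et al.* [8] fails to learn it [14]. Chen and Ryzhov [5] proved that a modification of the *complete expected improvement* (CEI) method of Salemi *et al.* [15], called mCEI, does satisfy (1.1) and (1.2) in the limit. Similar guarantees are known for several other procedures; see, for example, [1], [6], and [10].

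The difficulty is that a sample of $j^*$ changes the criteria of all other alternatives at once. The proof in [5] controls this effect quantitatively. It establishes (1.1), shows that all counts grow linearly, bounds the wait between two samples of an alternative by $O(\sqrt{n\log\log n})$, and bounds the drift of the criteria during that wait. Bandyopadhyay *et al.* [2] analyze a related algorithm with forced exploration, using a fluid model and the implicit function theorem.

The most direct earlier approach that we know, and the closest to ours, comes from top-two sampling. For algorithms that give $j^*$ a prescribed share of the budget, Russo [13] argued that an alternative whose share exceeds its target essentially stops being sampled. This suffices because the shares sum to 1. You *et al.* [16] and Jourdan *et al.* [9, Appendix I.3] extended the idea to tuning-free algorithms. They first prove an empirical version of (1.1), then bound the share of $j^*$ away from 0, and finally compare ratios of counts with the corresponding ratios of $\alpha_*$. The papers [2], [9], and [16] concern algorithms other than mCEI, and they also obtain sample complexity guarantees, which we do not pursue.

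Our contribution is a proof of the result of [5] that needs none of these intermediate stages. We keep Russo's principle that upper bounds on a normalized vector suffice, but we change the normalization and drop the target. In a weighted Euclidean norm, the rule by which mCEI samples the apparent best alternative is a *fixed threshold* on one coordinate. We then compare the upper limits of the normalized counts *with each other*, which yields convergence, (1.1), and (1.2) together. The argument uses no rates or waiting times, and no prior knowledge that the counts grow linearly or that (1.1)–(1.2) have a solution. We also prove that every alternative is sampled infinitely often, a fact that [5] takes from [4].

## 2. Preliminaries

We use the frequentist model and notation of [5]. The values $\mu^{(j)}$ are fixed, and the $\lambda^{(j)}>0$ are known. At time $n=0,1,\dots$, alternative $j_n$ is sampled. Let $N_n^{(j)}$ be the number of times $m<n$ with $j_m=j$, let $\theta_n^{(j)}$ be the average of the corresponding observations, and put
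$$(\sigma_n^{(j)})^2=\frac{(\lambda^{(j)})^2}{N_n^{(j)}},\qquad \alpha_n^{(j)}=\frac{N_n^{(j)}}{n},\qquad j_n^*=\arg\max_j\theta_n^{(j)}. \tag{2.1}$$
So that these quantities are defined, we begin with an arbitrary finite stage in which every alternative is sampled (see also Remark 4.1). Ties in any $\arg\max$ may be broken arbitrarily. A symbol without its superscript denotes a vector, as in $N_n=(N_n^{(1)},\dots,N_n^{(M)})$, and inequalities between vectors are coordinatewise.

We realize the $k$th observation of $j$ as the $k$th term of an independent and identically distributed sequence. By the strong law of large numbers, the running averages of all $M$ sequences converge to their means almost surely. **We fix a sample path on which they do.** On this path, $\theta_n^{(j)}\to\mu^{(j)}$ whenever $N_n^{(j)}\to\infty$, and the proofs below are deterministic.

EI methods are derived by treating the values as independent with posterior distributions $\mathcal N(\theta_n^{(j)},(\sigma_n^{(j)})^2)$. Their criteria involve $f(z)=z\Phi(z)+\phi(z)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Direct integration gives
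$$f(-z)=\int_0^\infty t\,\phi(t+z)\,\mathrm dt. \tag{2.2}$$
In particular, $0<f(-z)\le f(0)$ for $z\ge0$.

## 3. Algorithm and main results

For $j\ne j_n^*$, define
$$d_n^{(j)}=\theta_n^{(j_n^*)}-\theta_n^{(j)},\qquad s_n^{(j)}=\sqrt{(\sigma_n^{(j)})^2+(\sigma_n^{(j_n^*)})^2},\qquad z_n^{(j)}=\frac{d_n^{(j)}}{s_n^{(j)}}.$$
The CEI criterion is the posterior mean of $\max\{\mu^{(j)}-\mu^{(j_n^*)},0\}$, namely
$$v_n^{(j)}=s_n^{(j)}f(-z_n^{(j)}). \tag{3.1}$$

**Algorithm 3.1.** (*The mCEI algorithm of* [5].) At each time $n$, do the following.

- Set $j_n=j_n^*$ if
$$\left(\frac{N_n^{(j_n^*)}}{\lambda^{(j_n^*)}}\right)^2<\sum_{j\ne j_n^*}\left(\frac{N_n^{(j)}}{\lambda^{(j)}}\right)^2. \tag{3.2}$$
Otherwise, set $j_n=\arg\max_{j\ne j_n^*}v_n^{(j)}$.

- Sample $j_n$ and update its statistics.

The next two statements are Theorems 3.1 and 3.2 of [5].

**Theorem 3.1.** (Optimal alternative.) *With probability 1, Algorithm 3.1 satisfies*
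$$\lim_{n\to\infty}\left[\left(\frac{\alpha_n^{(j^*)}}{\lambda^{(j^*)}}\right)^2-\sum_{j\ne j_n^*}\left(\frac{\alpha_n^{(j)}}{\lambda^{(j)}}\right)^2\right]=0.$$

**Theorem 3.2.** (Suboptimal alternatives.) *With probability 1, Algorithm 3.1 satisfies $\tau_n^{(i)}/\tau_n^{(j)}\to1$ for all $i,j\ne j^*$, where*
$$\tau_n^{(j)}=\frac{(\mu^{(j)}-\mu^{(j^*)})^2}{(\lambda^{(j)})^2/\alpha_n^{(j)}+(\lambda^{(j^*)})^2/\alpha_n^{(j^*)}}.$$

The proof also shows that $\alpha_n\to\alpha_*$ almost surely.

## 4. Proofs of the main results

Label the alternatives so that $j^*=1$. We use two elementary facts about the algorithm, which are proved in Appendix A.

**Lemma 4.1.** *Every alternative is sampled infinitely often.*

Consequently, $j_n^*=1$ for all large $n$, and $d_n^{(j)}\to\mu^{(1)}-\mu^{(j)}>0$ for $j>1$. From now on, $n$ is large enough that $j_n^*=1$ and all the $d_n^{(j)}$ are positive.

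**Lemma 4.2.** *If $i,j>1$ and $v_n^{(i)}\ge v_n^{(j)}$, then*
$$(z_n^{(i)})^2\le(z_n^{(j)})^2+2\left|\log\big(d_n^{(i)}/d_n^{(j)}\big)\right|.$$

### 4.1. Proof of Theorem 3.1

Define
$$\|x\|^2=\sum_{j=1}^M\left(\frac{x^{(j)}}{\lambda^{(j)}}\right)^2,\qquad u_n=\frac{N_n}{\|N_n\|},\qquad L^{(j)}=\limsup_{n\to\infty}u_n^{(j)}.$$
The norms $\|N_n\|$ increase to $\infty$. The sequence $(u_n)$ is bounded, and each of its limit points $u$ satisfies
$$0\le u\le L,\qquad\|u\|=1. \tag{4.1}$$
We will show that $L$ is itself a limit point. The first step is to note that each upper limit is approached at times when the corresponding alternative is sampled. (A similar observation about ratios of counts is used in [5, Appendix A.1].)

**Lemma 4.3.** *For each $i$, there is a sequence of times with $j_n=i$ along which $u_n$ converges to a vector $u$ with $u^{(i)}=L^{(i)}$.*

*Proof.* Let $m=m(n)$ be the last time before $n$ at which $i$ is sampled. Then $m\to\infty$ by Lemma 4.1, and
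$$u_n^{(i)}=\frac{N_m^{(i)}+1}{\|N_n\|}\le u_m^{(i)}+\frac1{\|N_n\|}.$$
Hence the upper limit of $u_n^{(i)}$ over times with $j_n=i$ is still $L^{(i)}$. Since $(u_n)$ is bounded, a suitable subsequence of these times has the required property. ∎

Put $c=\lambda^{(1)}/\sqrt2$. Adding the left-hand side of (3.2) to both sides shows that
$$j_n=1\quad\Longleftrightarrow\quad u_n^{(1)}<c. \tag{4.2}$$
Lemma 4.3 with $i=1$ now gives $L^{(1)}\le c$. Since $j_n\ne1$ infinitely often, we have $L^{(1)}=c$.

For $j>1$ and $x\ge0$ with $x^{(1)}>0$, let
$$G^{(j)}(x)=\frac{(\mu^{(1)}-\mu^{(j)})^2\,x^{(1)}x^{(j)}}{(\lambda^{(j)})^2x^{(1)}+(\lambda^{(1)})^2x^{(j)}},$$
so that $\tau_n^{(j)}=G^{(j)}(\alpha_n)$. This function depends only on $x^{(1)}$ and $x^{(j)}$. It is continuous, homogeneous of degree 1, and strictly increasing in $x^{(j)}$. By the definition of $z_n^{(j)}$,
$$\frac{(z_n^{(j)})^2}{\|N_n\|}=\left(\frac{d_n^{(j)}}{\mu^{(1)}-\mu^{(j)}}\right)^2G^{(j)}(u_n)=(1+o(1))\,G^{(j)}(u_n). \tag{4.3}$$

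Choose $i>1$ to maximize $G^{(i)}(L)$, and take the times and the limit $u$ that Lemma 4.3 provides for this $i$. At these times $u_n^{(1)}\ge c$ by (4.2), so
$$u^{(1)}=L^{(1)},\qquad u^{(i)}=L^{(i)}. \tag{4.4}$$
At these times we also have $v_n^{(i)}\ge v_n^{(j)}$ for all $j>1$. Divide the inequality of Lemma 4.2 by $\|N_n\|$ and pass to the limit. The logarithm is bounded, so (4.3) gives $G^{(i)}(u)\le G^{(j)}(u)$. Therefore, for every $j>1$,
$$G^{(j)}(L)\ \le\ G^{(i)}(L)\ =\ G^{(i)}(u)\ \le\ G^{(j)}(u)\ \le\ G^{(j)}(L). \tag{4.5}$$
Here the first step is the choice of $i$, the second is (4.4), and the last follows from $u^{(1)}=L^{(1)}$ and $u^{(j)}\le L^{(j)}$.

Equality must hold throughout (4.5). By strict monotonicity, equality in the last step gives $u^{(j)}=L^{(j)}$. Thus $L=u$, and so $\|L\|=1$. The only vector satisfying (4.1) is then $L$, which proves that $u_n\to L$. It follows that
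$$\alpha_n=\frac{u_n}{\sum_j u_n^{(j)}}\ \longrightarrow\ \alpha:=\frac{L}{\sum_j L^{(j)}}.$$
Finally, $L^{(1)}=c$ and $\|L\|=1$ give
$$\left(\frac{L^{(1)}}{\lambda^{(1)}}\right)^2=\frac12=\sum_{j>1}\left(\frac{L^{(j)}}{\lambda^{(j)}}\right)^2. \tag{4.6}$$
Hence $\alpha$ satisfies (1.1), and Theorem 3.1 follows. ∎

### 4.2. Proof of Theorem 3.2

By equality in (4.5) and homogeneity, the numbers $G^{(j)}(\alpha)$, $j>1$, have a common value $\gamma$. By (4.6), $\alpha^{(1)}>0$ and $\alpha^{(j)}>0$ for some $j>1$, so $\gamma>0$. Thus $\tau_n^{(j)}=G^{(j)}(\alpha_n)\to\gamma>0$ for every $j>1$, and Theorem 3.2 follows. ∎

To identify the limit, note that $\gamma>0$ makes every coordinate of $\alpha$ positive, so $\alpha$ solves (1.1)–(1.2). Any two positive solutions, rescaled to have norm 1, have first coordinate $c$. The one with the smaller common value of the $G^{(j)}$ is then coordinatewise at most the other, and equality of the norms makes them equal. Hence $\alpha=\alpha_*$.

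**Remark 4.1.** It is stated in [5] that estimating the variances does not change the limit, and the proof above covers this case. Take at least two initial samples of each alternative, and use sample standard deviations in (2.1), and in (3.2) if desired. Almost surely, each estimate is positive, and it converges to $\lambda^{(j)}$ if $N_n^{(j)}\to\infty$. Keep the true $\lambda^{(j)}$ in $\|\cdot\|$ and $G^{(j)}$. The three lemmas have the same proofs, (4.2) holds with a threshold $c_n\to c$, and (4.3) gains another factor $1+o(1)$. This is enough, since (4.2) and (4.3) were used only in the limit.

Likewise, when the variances are known, the initial stage can be replaced by independent normal priors, because the posterior parameters satisfy $\theta_n^{(j)}\to\mu^{(j)}$ and $N_n^{(j)}(\sigma_n^{(j)})^2\to(\lambda^{(j)})^2$ whenever $N_n^{(j)}\to\infty$. Infinite prior variances are allowed, with the convention that $v_n^{(j)}=\infty$ when $s_n^{(j)}=\infty$.

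## 5. Conclusion

The convergence of mCEI follows from the strong law and a comparison of upper limits. The proof also explains why no tuning is needed. The optimal share of $j^*$ in the budget depends on the unknown values, but its share in $\|\alpha_*\|^2$ is always $1/2$, and this is the share that (3.2) enforces.

As in [5], the results concern the limiting allocation. They do not assert that the adaptive procedure has the error exponent of the optimal static one; see Li and Wan [11] on the gap between these two properties.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 4.1

The lemma is due to [4]. We use the standard argument for consistency of myopic procedures, as in [10] and [12].

Let $A\neq\emptyset$ be the set of alternatives that are sampled infinitely often, so that $j_n\in A$ for all large $n$. For $j\in A$, we have $\theta_n^{(j)}\to\mu^{(j)}$ and $\sigma_n^{(j)}\to0$. For $j\notin A$, the quantities $N_n^{(j)}$, $\theta_n^{(j)}$, and $\sigma_n^{(j)}>0$ are eventually constant.

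At times when $j_n^*\notin A$, the left-hand side of (3.2) is bounded, while the right-hand side contains a term that tends to $\infty$. For large $n$, this would force $j_n=j_n^*\notin A$. Hence $j_n^*\in A$ for all large $n$, and so $j_n^*$ eventually equals $b=\arg\max_{j\in A}\mu^{(j)}$.

Condition (3.2) fails infinitely often. Otherwise only $b$ would be sampled from some time on, and the left-hand side would tend to $\infty$ while the right-hand side stayed constant.

Now suppose that some $k\notin A$ exists. By (3.1), $v_n^{(k)}$ has a positive limit, whereas $v_n^{(j)}\le s_n^{(j)}f(0)\to0$ for all $j\in A\setminus\{b\}$. At every sufficiently late time at which (3.2) fails, the algorithm therefore chooses $j_n\notin A$, a contradiction. ∎

### A.2. Proof of Lemma 4.2

Substituting the standard identity $\phi(t+z)=\mathrm e^{-z^2/2}\mathrm e^{-tz}\phi(t)$ into (2.2), and using $s_n^{(j)}=d_n^{(j)}/z_n^{(j)}$, we obtain
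$$v_n^{(j)}=d_n^{(j)}\,\mathrm e^{-(z_n^{(j)})^2/2}\,h(z_n^{(j)}),\qquad h(z)=\frac1z\int_0^\infty t\,\mathrm e^{-tz}\phi(t)\,\mathrm dt.$$
The function $h$ is positive and decreasing on $(0,\infty)$. If $z_n^{(i)}\le z_n^{(j)}$, the claim is immediate. Otherwise $h(z_n^{(i)})\le h(z_n^{(j)})$, so $v_n^{(i)}\ge v_n^{(j)}$ implies that
$$d_n^{(i)}\,\mathrm e^{-(z_n^{(i)})^2/2}\ge d_n^{(j)}\,\mathrm e^{-(z_n^{(j)})^2/2}.$$
Taking logarithms gives the claim. ∎
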